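\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Argmin}{Argmin}

\begin{document}

\title{A short convergence proof for iterations of operator-averaged operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
\maketitle

\begin{abstract}
The Krasnosel'ski\u{\i}--Mann method finds a fixed point of a nonexpansive operator by repeatedly averaging a point with its image. Sim\~{o}es showed that it still converges when the scalar weights are replaced by a suitable sequence of positive-definite operators. The existing proofs go through the theory of variable-metric quasi-Fej\'{e}r sequences. We prove the theorem, under its original hypotheses, by translating the variable in a supremum and summing the resulting inequality. In finite dimension, where the theorem is stated, the argument inverts no operator and takes no limit of operators, and the only theorem it invokes is that of Bolzano--Weierstrass. A short supplement gives weak convergence in Hilbert spaces. The same translation also proves Sim\~{o}es's second theorem, on an inexact variable-metric forward--backward method.
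\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onvex} models in signal and image processing often lead to the problem
\begin{equation} \label{eq:problem}
	\underset{x \in \X}{\text{minimize}} \quad f(x) + g(x),
\end{equation}
in which $f$ is a smooth measure of misfit and $g$ encodes prior knowledge, such as sparsity. Splitting methods describe its solutions as the fixed points of a nonexpansive operator, and approach them by moving along the fixed-point residual. Sim\~{o}es~\cite{Simoes2021} studied methods that first apply a linear operator to this residual, which is a way of bringing in second-order information. This work is about why such methods converge. We first fix our notation (Subsection~\ref{sec:notation}), then recall the iteration (Subsection~\ref{sec:background}), and then describe our proof and the plan of the paper (Subsection~\ref{sec:outline}).

\subsection{Notation} \label{sec:notation}

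Throughout, $\X$ is a real \emph{Hilbert space} with scalar product $\ip{\cdot}{\cdot}$, norm $\|\cdot\|$, and identity $\Id$. The bounded \emph{self-adjoint} linear operators on $\X$ form the set $\mathcal{S}(\X)$. For $M, N \in \mathcal{S}(\X)$, we write $M \succeq N$ if $\ip{Mx}{x} \geq \ip{Nx}{x}$ for all $x$; when $M \succeq 0$, we set $\|x\|_M^2 \triangleq \ip{Mx}{x}$. An operator $R$ is \emph{nonexpansive} if it is $1$-Lipschitz, and $\Fix R$ is the set of its \emph{fixed points}. Sequences are indexed by $\mathbb{N} = \{0, 1, \dots\}$, and $\ell^1_+(\mathbb{N})$ consists of the nonnegative \emph{summable} ones.

\subsection{Background} \label{sec:background}

Given a nonexpansive operator $R$, the Krasnosel'ski\u{\i}--Mann (KM) method iterates $x^{k+1} = x^k + \lambda^k (R x^k - x^k)$, with $\lambda^k \in \; ]0,1[$. The choice $R = \prox_{\tau g}(\cdot - \tau \nabla f(\cdot))$, for a small enough $\tau > 0$, gives the relaxed forward--backward (FB) method for~\eqref{eq:problem}. The extension studied in~\cite{Simoes2021} is
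\begin{equation} \label{eq:ekm}
	x^{k+1} = x^k + \Lambda^k (R x^k - x^k),
\end{equation}
where $\Lambda^k \in \mathcal{S}(\X)$ lies strictly between $0$ and $\Id$. The map taking $x^k$ to $x^{k+1}$ is called an \emph{operator-averaged operator}. Unlike a KM step, it can move a point farther from $\Fix R$ [cf. Subsection~\ref{sec:rotation}]. The main theorem of~\cite{Simoes2021} asserts that~\eqref{eq:ekm} nevertheless converges if $\{\Lambda^k\}$ is nondecreasing up to summable relative errors.

\subsection{Contributions and outline} \label{sec:outline}

We give a short, self-contained proof of that theorem. To see the idea, suppose that $\{\Lambda^k\}$ is nondecreasing, and measure the size of a vector $x$ by
\[
	\sup_{v \in \X} \big\{ 2\ip{x}{v} - \ip{\Lambda^k v}{v} \big\}.
\]
This quantity is visibly nonincreasing in $k$. Replacing $v$ by $v + r$ shows that it drops by exactly $2\ip{x}{r} - \ip{\Lambda^k r}{r}$ when $x$ moves to $x - \Lambda^k r$. When $x$ is the error and $r$ is the residual, nonexpansiveness says that $2\ip{x}{r} \geq \|r\|^2$. Adding up the drops gives a single estimate in the original norm, and convergence is read off from it.

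In Section~\ref{sec:related}, we compare this argument with earlier ones. In Section~\ref{sec:main}, we state the theorem, together with its Hilbert-space version, and, in Subsection~\ref{sec:fb}, the FB theorem of~\cite{Simoes2021}. Section~\ref{sec:examples} has two examples that explain the hypotheses, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{sec:facts} lists the standard facts needed for the Hilbert-space and FB statements, and Appendix~\ref{sec:proofs} contains all the proofs.

\section{Related work} \label{sec:related}

The convergence theorem for~\eqref{eq:ekm} originates in the dissertation~\cite{Simoes2017}, and was announced by Sim\~{o}es, Bioucas-Dias, and Almeida~\cite{Simoes2018}. The proof in~\cite{Simoes2021} starts from an identity for operator-valued convex combinations, and uses it to show that each step is an averaged operator in the metric of $(\Lambda^k)^{-1}$. It then calls on four results of Combettes and V\~{u}~\cite{CV2013}: inversion reverses the operator order (Lemma~2.1), almost monotone operator sequences converge pointwise (Lemma~2.3), variable-metric distances along a quasi-Fej\'{e}r sequence converge (Proposition~3.2), and such a sequence obeys an Opial-type criterion (Theorem~3.3). Cluster points are identified by the demiclosedness principle. Our proof invokes none of these seven statements.

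The theorem can also be deduced from more general ones. If $R$ is defined on all of $\X$, then~\eqref{eq:ekm} is the variable-metric FB method of~\cite[Theorem~4.1]{CV2014} with $A = 0$, $B = \Id - R$, $U_k = \Lambda^k$, and unit step sizes and relaxations. Alternatively, once the steps are known to be averaged, one can apply a theorem of Glaudin~\cite[Theorem~1]{Glaudin2019}. These deductions are brief, but they move the work into the cited theorems, whose proofs rest on~\cite{CV2013} again. So does the recent analysis of a variable-metric proximal--gradient method by Suzuki and Ono~\cite[Appendix~C]{Suzuki2026}.

Our ingredients are classical. The supremum above equals $\|x\|^2_{(\Lambda^k)^{-1}}$, so it is the Lyapunov function of~\cite{Simoes2021} written as a convex conjugate. Combettes and V\~{u} use this representation to prove their Lemma~2.1, and they use our rescaling by partial products to prove their Lemma~2.3. The cancellation of the metric in the cross term occurs in~\cite[Eq.~(4.12)]{CV2014}. Applying an estimate a second time, at a cluster point, is the usual way to finish with Fej\'{e}r sequences in finite dimension. What we add is to carry out the step itself on the conjugate side. One line then handles both the move and the change of metric, and the other intermediate results are no longer needed.

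In infinite dimension, we use Opial's comparison of two cluster points~\cite{Opial1967}, as adapted in~\cite[Theorem~3.3]{CV2013}, with a direct Cauchy estimate in place of the convergence theorem for operator sequences. For the FB method, the inequality with the constant $1/(4\beta)$ is well known; see Giselsson~\cite{Giselsson2021} and Xue~\cite[Lemma~2.3]{Xue2021}. Following a resolvent step by a matrix correction is also the pattern of the prediction--correction analysis of He and Yuan~\cite{He2012} and of~\cite[Section~4]{Xue2021}.

\section{Convergence of the extended KM scheme} \label{sec:main}

Part~2) of the following statement is the main theorem of~\cite[Section~III]{Simoes2021}. Part~1) is the estimate from which we derive it. Part~3) is the infinite-dimensional version that the proof in~\cite{Simoes2021} was written to accommodate.

\begin{theorem} \label{th:km}
Let $D$ be a nonempty closed convex subset of $\X$, and let $R: D \to D$ be nonexpansive with $\Fix R \neq \emptyset$. Let $\epsilon \in \; ]0,1[$, let $\{\eta^k\} \in \ell^1_+(\mathbb{N})$, and let $\{\Lambda^k\}$ be a sequence in $\mathcal{S}(\X)$ such that, for all $k$,
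\begin{equation} \label{eq:hyp}
	(1-\epsilon) \Id \succeq \Lambda^k \succeq \epsilon \Id, \qquad (1+\eta^k) \Lambda^{k+1} \succeq \Lambda^k.
\end{equation}
Let $\{x^k\}$ be a sequence in $D$ satisfying~\eqref{eq:ekm}, and set $r^k \triangleq x^k - R x^k$ and $p \triangleq \prod_k (1+\eta^k) < +\infty$. Then:
\begin{enumerate}
	\item For all $z \in \Fix R$ and all $m \leq n$,
	\begin{equation} \label{eq:estimate}
		\|x^n - z\|^2 + \epsilon \sum_{k=m}^{n-1} \|r^k\|^2 \leq \frac{p}{\epsilon} \|x^m - z\|^2.
	\end{equation}
	\item If $\X$ is finite-dimensional, $\{x^k\}$ converges to a fixed point of $R$.
	\item In any dimension, $\{x^k\}$ converges weakly to a fixed point of $R$.
\end{enumerate}
\end{theorem}

\begin{remark} \label{rm:domain}
Equation~\eqref{eq:ekm} makes sense only when $x^k \in D$, so every sequence that it generates lies in $D$. When $D \neq \X$, however, some starting points may generate no sequence [cf. Subsection~\ref{sec:domain}]. This is easily remedied. If $P_D$ is the projector onto $D$, then $R \circ P_D$ is nonexpansive on $\X$, agrees with $R$ on $D$, and has the same fixed points as $R$. Theorem~\ref{th:km} applies to it from every starting point.
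\end{remark}

\subsection{The extended variable-metric FB method} \label{sec:fb}

Let $A$ and $C$ be monotone operators [cf. Appendix~\ref{sec:facts}], write $J^k \triangleq (\Id + \gamma^k U^k A)^{-1}$, and consider the iteration
\begin{equation} \label{eq:fb}
\begin{aligned}
	y^k &= J^k \big( x^k - \gamma^k U^k (C x^k + b^k) \big), \\
	x^{k+1} &= x^k + \Lambda^k (y^k + a^k - x^k),
\end{aligned}
\end{equation}
where $a^k, b^k \in \X$ are errors. For $A = \partial g$ and $C = \nabla f$, this is Algorithm~1 of~\cite{Simoes2021}, and the next statement becomes the theorem of~\cite[Subsection~III-A]{Simoes2021}, with $Z = \Argmin(f+g)$.

\begin{theorem} \label{th:fb}
Let $\beta, \epsilon, \alpha_U, \mu_U > 0$, let $A: \X \to 2^{\X}$ be maximally monotone, let $C: \X \to \X$ be $\beta$-cocoercive, and suppose that $Z \triangleq \zer(A+C) \neq \emptyset$. Let $\{\eta^k\} \in \ell^1_+(\mathbb{N})$. For all $k$, let $U^k, \Lambda^k \in \mathcal{S}(\X)$ commute, set $\Phi^k \triangleq \Lambda^k U^k$, and suppose that
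\begin{gather*}
	\mu_U \Id \succeq U^k \succeq \alpha_U \Id, \qquad \Id \succeq \Lambda^k \succeq \epsilon \Id, \\
	(1+\eta^k) \Phi^{k+1} \succeq \Phi^k, \qquad \epsilon \leq \gamma^k \leq (2\beta - \epsilon)/\mu_U.
\end{gather*}
Let $\{x^k\}$ satisfy~\eqref{eq:fb}, with $\sum_k (\|a^k\| + \|b^k\|) < +\infty$. Then:
\begin{enumerate}
	\item The quasi-Fej\'{e}r property holds relative to $W^k \triangleq (\Phi^k)^{-1}$: there is $\{\xi^k\} \in \ell^1_+(\mathbb{N})$ such that, for all $z \in Z$ and all $k$,
	\[
		\|x^{k+1} - z\|_{W^{k+1}} \leq (1+\eta^k) \|x^k - z\|_{W^k} + \xi^k.
	\]
	\item $\{x^k\}$ has a weak limit, which belongs to $Z$.
\end{enumerate}
\end{theorem}

\section{Examples} \label{sec:examples}

\subsection{An iteration that leaves its domain} \label{sec:domain}

The proof in~\cite{Simoes2021} infers from the convexity of $D$ that the iterates stay in $D$. This is valid for scalar weights, but not for operators. Take $D = \{(t,t) \mid t \in \mathbb{R}\} \subset \mathbb{R}^2$, $R = 0$, $\Lambda^k = \operatorname{diag}(1/4, 3/4)$, and $x^0 = (1,1)$. Then $x^1 = (3/4, 1/4) \notin D$, and $R x^1$ is undefined. The existence of the sequence must therefore be read as part of the hypothesis, or secured as in Remark~\ref{rm:domain}.

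\subsection{Divergence without the ordering condition} \label{sec:rotation}

Let $R$ be the rotation of $\mathbb{R}^2$ by a right angle, and let $x^0 \neq 0$. Let $\Lambda^k$ have the orthogonal eigenvectors $x^k$ and $R x^k$, with eigenvalues $1/4$ and $3/4$, respectively. Then $x^{k+1} = \frac{3}{4}(x^k + R x^k)$, so that $\|x^{k+1}\|^2 = \frac{9}{8} \|x^k\|^2$. Hence the second condition in~\eqref{eq:hyp} cannot be dropped.

\section{Conclusions} \label{sec:conclusions}

Both convergence theorems of~\cite{Simoes2021} concern steps of the form $x - \Phi r$, in which $2\ip{x-z}{r} - \ip{\Phi r}{r}$ dominates a positive multiple of $\|r\|^2$ for every solution $z$. For the extended KM scheme this property is immediate from nonexpansiveness, and for the FB method it takes one completed square. A translation inside a supremum turns it into a telescoping inequality. We have not examined the primal--dual corollaries of~\cite{Simoes2021}, and make no claim about them.

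\appendices

\section{On weak convergence and on monotone operators} \label{sec:facts}

Parts~1) and~2) of Theorem~\ref{th:km} use nothing from this appendix.

We take the following properties of Hilbert spaces for granted~\cite[Chapters~2 and~3]{BC2011}. A bounded sequence has a weak sequential cluster point, and it converges weakly if it has only one. Closed convex sets are weakly closed. If $x^k \to x$ weakly and $u^k \to u$ in norm, then $\ip{x^k}{u^k} \to \ip{x}{u}$.

An operator $A: \X \to 2^{\X}$ is \emph{monotone} if $\ip{x-y}{u-w} \geq 0$ whenever $u \in Ax$ and $w \in Ay$. It is \emph{maximally monotone} if, in addition, no pair can be added to its graph without destroying monotonicity. We write $\zer A \triangleq \{x \mid 0 \in Ax\}$. An operator $C: \X \to \X$ is $\beta$-\emph{cocoercive} if $\ip{x-y}{Cx-Cy} \geq \beta \|Cx-Cy\|^2$ for all $x, y$; it is then $1/\beta$-Lipschitz. If $A$ is maximally monotone and $C$ is cocoercive, $A + C$ is maximally monotone~\cite[Example~20.28 and Corollary~24.4(i)]{BC2011}. If also $U \in \mathcal{S}(\X)$ and $U \succeq \alpha \Id$ with $\alpha > 0$, then $(\Id + UA)^{-1}$ is single-valued and defined everywhere~\cite[Lemma~3.7]{CV2014}; thus~\eqref{eq:fb} is well defined.

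Finally, let $g$ be proper, convex, and lower semicontinuous, and let $f: \X \to \mathbb{R}$ be convex with a $1/\beta$-Lipschitz gradient. Then $\partial g$ is maximally monotone, $\nabla f$ is $\beta$-cocoercive, and $\zer(\partial g + \nabla f) = \Argmin(f+g)$~\cite[Theorem~20.40, Corollaries~18.16 and~26.3]{BC2011}. Moreover, $(\Id + \gamma U \partial g)^{-1}$ is the proximal operator of $\gamma g$ in the norm $\|\cdot\|_{U^{-1}}$~\cite[Eq.~(3.10)]{CV2014}. These last facts serve only to specialize Theorem~\ref{th:fb} to~\eqref{eq:problem}.

\section{Proofs} \label{sec:proofs}

The first two subsections below form the complete proof of the main theorem.

\subsection*{Preliminary result}

\begin{lemma} \label{th:shift}
Let $\alpha, \mu > 0$, let $\{\eta^k\} \in \ell^1_+(\mathbb{N})$, and let $\Phi^k \in \mathcal{S}(\X)$ satisfy $\mu \Id \succeq \Phi^k \succeq \alpha \Id$ and $(1+\eta^k) \Phi^{k+1} \succeq \Phi^k$ for all $k$. Set $p_k \triangleq \prod_{j<k} (1+\eta^j)$, $p \triangleq \sup_k p_k \leq \exp \sum_j \eta^j$, and
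\begin{equation} \label{eq:E}
	E_k(x) \triangleq \sup_{v \in \X} \big\{ 2\ip{x}{v} - p_k \ip{\Phi^k v}{v} \big\}.
\end{equation}
Then, for all $k$ and all $x, r \in \X$,
\begin{gather}
	\|x\|^2/(p\mu) \leq E_k(x) \leq \|x\|^2/\alpha, \label{eq:bounds} \\
	E_{k+1}(x - \Phi^k r) + \frac{2\ip{x}{r} - \ip{\Phi^k r}{r}}{p_k} \leq E_k(x). \label{eq:shift}
\end{gather}
\end{lemma}

\begin{proof}
The bounds~\eqref{eq:bounds} hold because $p\mu \Id \succeq p_k \Phi^k \succeq \alpha \Id$ and $\sup_v \{2\ip{x}{v} - c\|v\|^2\} = \|x\|^2/c$ for $c > 0$. Replacing $v$ by $v + r/p_k$ in~\eqref{eq:E} gives
\[
	E_k(x) = E_k(x - \Phi^k r) + \frac{2\ip{x}{r} - \ip{\Phi^k r}{r}}{p_k},
\]
and $E_k \geq E_{k+1}$ because $p_{k+1} \Phi^{k+1} \succeq p_k \Phi^k$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:km}, parts 1) and 2)}

1) Let $z \in \Fix R$. Squaring $\|(x^k - z) - r^k\| = \|R x^k - R z\| \leq \|x^k - z\|$ gives
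\[
	2\ip{x^k - z}{r^k} \geq \|r^k\|^2 \geq \ip{\Lambda^k r^k}{r^k} + \epsilon \|r^k\|^2.
\]
Since $x^{k+1} = x^k - \Lambda^k r^k$, Lemma~\ref{th:shift}, with $\Phi^k = \Lambda^k$, $\alpha = \epsilon$, and $\mu = 1$, yields
\begin{equation} \label{eq:descent}
	E_{k+1}(x^{k+1} - z) + \frac{\epsilon}{p} \|r^k\|^2 \leq E_k(x^k - z).
\end{equation}
Summing over $m \leq k < n$ and using~\eqref{eq:bounds}, we obtain~\eqref{eq:estimate}.

2) By~\eqref{eq:estimate} with $m = 0$, $\{x^k\}$ is bounded and $r^k \to 0$. A subsequence therefore converges to some $z \in D$, and $Rz = z$ by continuity. For this $z$, the right-hand side of~\eqref{eq:estimate} can be made arbitrarily small by the choice of $m$. Hence $x^n \to z$. \qed

\subsection*{Proof of Theorem~\ref{th:km}, part 3)}

In the setting of Lemma~\ref{th:shift}, write $M^k \triangleq p_k \Phi^k$. The supremum in~\eqref{eq:E} is attained at $v = (M^k)^{-1} x$, so that
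\begin{equation} \label{eq:inverse}
	E_k(x) = \ip{(M^k)^{-1} x}{x}.
\end{equation}
We isolate the uniqueness step, which is used again for Theorem~\ref{th:fb}.

\begin{lemma} \label{th:unique}
In the setting of Lemma~\ref{th:shift}, let $z$ and $z'$ be weak sequential cluster points of a sequence $\{x^k\}$. If $\{E_k(x^k - z)\}$ and $\{E_k(x^k - z')\}$ both converge, then $z = z'$.
\end{lemma}

\begin{proof}
Set $d \triangleq z - z'$ and $u^k \triangleq (M^k)^{-1} d$. For $m \leq n$, we have $M^n \succeq M^m \succeq \alpha \Id$, and therefore
\begin{align*}
	\alpha \|u^m - u^n\|^2 &\leq \ip{M^m (u^m - u^n)}{u^m - u^n} \\
	&= E_m(d) - 2 E_n(d) + \ip{M^m u^n}{u^n} \\
	&\leq E_m(d) - E_n(d).
\end{align*}
As $\{E_k(d)\}$ is nonincreasing and nonnegative, $\{u^k\}$ is a Cauchy sequence; call its limit $u$. By~\eqref{eq:inverse},
\[
	E_k(x^k - z') - E_k(x^k - z) = \ip{2 x^k - z - z'}{u^k}.
\]
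The left-hand side converges, while the right-hand side tends to $\ip{d}{u}$ along one subsequence and to $-\ip{d}{u}$ along another. Thus $0 = \ip{d}{u} = \lim_k E_k(d) \geq \|d\|^2/(p\mu)$.
\end{proof}

By~\eqref{eq:estimate}, $\{x^k\}$ is bounded and $r^k \to 0$. Let a subsequence converge weakly to $z$. Then $z \in D$, and we may set $r \triangleq z - Rz$. Squaring $\|R x^k - R z\| \leq \|x^k - z\|$ now gives
\[
	\|r^k - r\|^2 \leq 2\ip{x^k - z}{r^k - r},
\]
and the limit along the subsequence is $\|r\|^2 \leq 0$. So $z \in \Fix R$, and $\{E_k(x^k - z)\}$ converges by~\eqref{eq:descent}. By Lemma~\ref{th:unique}, there is only one such $z$, and it is the weak limit of $\{x^k\}$. \qed

\subsection*{Proof of Theorem~\ref{th:fb}}

The operators $(\Id - \Lambda^k) U^k$ and $(\Lambda^k - \epsilon \Id) U^k$ are products of commuting positive semidefinite operators, and so are self-adjoint and positive semidefinite. Hence $U^k \succeq \Phi^k \succeq \epsilon U^k$, and Lemma~\ref{th:shift} applies with $\alpha = \epsilon \alpha_U$ and $\mu = \mu_U$. Define
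\[
	q^k \triangleq J^k (x^k - \gamma^k U^k C x^k), \qquad r^k \triangleq (U^k)^{-1} (x^k - q^k),
\]
and $e^k \triangleq \Lambda^k (y^k - q^k + a^k)$. Then
\begin{equation} \label{eq:form}
	x^{k+1} = x^k - \Phi^k r^k + e^k, \qquad \frac{r^k}{\gamma^k} - C x^k \in A q^k.
\end{equation}
We omit the index $k$ in the next two paragraphs.

We first bound the error. By~\eqref{eq:fb}, $U^{-1}(x - y)/\gamma - Cx - b \in Ay$. Comparing this with the inclusion in~\eqref{eq:form}, and using the monotonicity of $A$, we get
\[
	\|y - q\|^2/\mu_U \leq \|y - q\|^2_{U^{-1}} \leq -\gamma \ip{y - q}{b}.
\]
Thus $\|y - q\| \leq \gamma \mu_U \|b\|$, and $\|e\| \leq \|a\| + 2\beta \|b\|$, which is summable in $k$.

Now let $z \in Z$ and set $c \triangleq Cx - Cz$. Since $-Cz \in Az$, monotonicity gives $\ip{q - z}{r - \gamma c} \geq 0$. Substituting $q = x - Ur$, using cocoercivity, and completing the square in $c$, we find
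\begin{align*}
	\ip{x - z}{r} - \ip{Ur}{r} &\geq \gamma \big( \beta \|c\|^2 - \ip{Ur}{c} \big) \\
	&\geq -\frac{\gamma}{4\beta} \|Ur\|^2 \geq -\frac{\gamma \mu_U}{4\beta} \ip{Ur}{r}.
\end{align*}
Because $U \succeq \Phi$, it follows, with $\delta \triangleq \epsilon \alpha_U/(2\beta)$, that
\begin{equation} \label{eq:gain}
\begin{aligned}
	2\ip{x - z}{r} - \ip{\Phi r}{r} &\geq \Big( 1 - \frac{\gamma \mu_U}{2\beta} \Big) \ip{Ur}{r} \\
	&\geq \delta \|r\|^2.
\end{aligned}
\end{equation}

1) By~\eqref{eq:inverse}, $\sqrt{E_k} = \|\cdot\|_{W^k}/\sqrt{p_k}$ is a norm. Set
\[
	t_k \triangleq \sqrt{E_k(x^k - z)}, \qquad s_k \triangleq \sqrt{E_{k+1}(x^{k+1} - e^k - z)}.
\]
From~\eqref{eq:shift}, \eqref{eq:form}, and~\eqref{eq:gain}, and then from the triangle inequality and~\eqref{eq:bounds},
\begin{equation} \label{eq:st}
	s_k^2 + \frac{\delta}{p} \|r^k\|^2 \leq t_k^2, \qquad |t_{k+1} - s_k| \leq \frac{\|e^k\|}{\sqrt{\alpha}}.
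\end{equation}
In particular, $t_{k+1} \leq t_k + \|e^k\|/\sqrt{\alpha}$. Multiplying by $\sqrt{p_{k+1}}$ and using $\sqrt{1+\eta^k} \leq 1+\eta^k$ proves the claim, with $\xi^k = \sqrt{p/\alpha}\, \|e^k\|$.

2) The nonnegative sequence $t_k + \sum_{j \geq k} \|e^j\|/\sqrt{\alpha}$ is nonincreasing. Hence $\{t_k\}$ converges, for every $z \in Z$, and $\{x^k\}$ is bounded by~\eqref{eq:bounds}. By~\eqref{eq:st}, $\{s_k\}$ has the same limit as $\{t_k\}$, and so $r^k \to 0$. Consequently, $x^k - q^k = U^k r^k \to 0$. By~\eqref{eq:form},
\[
	w^k \triangleq r^k/\gamma^k + C q^k - C x^k \in (A + C) q^k,
\]
and $w^k \to 0$, since $\gamma^k \geq \epsilon$ and $C$ is Lipschitz.

Let $\bar{x}$ be a weak sequential cluster point of $\{x^k\}$, and thus of $\{q^k\}$. Whenever $w \in (A+C)v$, passing to the limit in $\ip{q^k - v}{w^k - w} \geq 0$ along the subsequence gives $\ip{\bar{x} - v}{0 - w} \geq 0$. The maximality of $A + C$ then forces $\bar{x} \in Z$. By Lemma~\ref{th:unique}, this cluster point is unique, and it is the weak limit of $\{x^k\}$. \qed

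\end{document}
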